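# Noise and the Sample Complexity of Learning Transformers: A Doubly Logarithmic Law for Long Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study softmax transformers of depth $L$ with $w$ weights that classify contexts of length $T$, when independent $\mathcal N(0,\sigma^2)$ noise is added between layers. The attention temperatures and the weights of the normalized ReLU layers are unbounded. We prove that, for long contexts, the worst-case sample complexity of PAC learning these networks is $\Theta\big(wL\log\frac{\log T}{\sigma}\big)$. Without noise, the same model needs $\Omega(wL\log T)$ samples. Thus any fixed amount of noise, however small, reduces the dependence on the context length exponentially, and the remaining factor $\log\log T$ is unavoidable. The upper bound reduces generalization to the coin problem for constant-depth circuits.

## 1 Introduction

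A transformer applies the same weights to contexts of any length. One might therefore hope that the number of samples needed to learn it barely depends on the length $T$.

For unrestricted weights this hope fails. Edelman et al. (2022) proved an $\Omega(\log T)$ lower bound with a fixed number of weights. Yang et al. (2026) showed that the VC dimension of hard-attention transformers with $w$ weights and depth $L$ is $\Theta(wL\log T)$ for long contexts. Their upper bound excludes softmax and normalization. Bounds that do not grow with $T$ are known under restrictions on the norms of the weights (Zhang et al., 2022; Trauger and Tewari, 2024). These restrictions matter for long contexts, since a head with bounded scores gives weight $O(1/T)$ to every token.

For recurrent networks, Fathollah Pour and Ashtiani (2023) found a different remedy. They left the weights unbounded, added a little Gaussian noise to the neurons, and reduced the sample complexity from $\Omega(wT)$ to $\widetilde O(w\log(T/\sigma))$. Their proof approximates each of the $T$ applications of the shared block to accuracy $1/T$ in total variation. For a transformer, this approach again costs a factor $\log T$, which is the noiseless rate. It therefore leaves open whether noise helps transformers at all. We show that it does, and we determine by how much.

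**Theorem 1 (Informal version of Theorem 8).** *For long contexts, every class of noisy softmax transformers can be PAC learned under the ramp loss from $O\big(wL\log\frac{\log T}{\sigma}\big)$ samples.*

The proof faces two obstacles. First, a cover of this size can only match each token to accuracy $1/\mathrm{polylog}\,T$. Two coupled networks then disagree on very many tokens, so a union bound is useless. Second, sharp attention can search for rare tokens, so a small additive error in the law of a token can decide the output.

We therefore build a *multiplicative* cover, which preserves the probabilities of rare events. Two networks in the same cell of this cover turn out to be a single network fed with coins of two slightly different biases. We simulate that network by a circuit of depth $O(L)$, and such circuits cannot detect a small bias.

The resulting dependence on $w$, $L$, $T$ and $\sigma$ is optimal.

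**Theorem 2 (Informal version of Theorems 6 and 9).** *There is an architecture with ordinary unmasked attention whose sample complexity for long contexts is $\Omega(wL\log T)$ when $\sigma=0$, and $\Omega\big(wL\log\frac{\log T}{\sigma}\big)$ when $T^{-o(1)}\le\sigma\le1$.*

Our upper bound is non-asymptotic, but it has an additive term that depends on the width. The gap between the two rates concerns a fixed architecture and growing $T$.

Section 2 fixes the model, and Section 3 gives the noiseless lower bound. Sections 4 and 5 introduce noise and state the main results. Sections 6–8 explain the upper bound. Sections 9 and 10 discuss open questions and related work. The appendices complete the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $d_{TV}$ for total variation distance, and $\varphi_s$ for the density of $\mathcal N(0,s^2I)$. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between statements. The function $\mathrm{clip}$ projects a real number onto $[-1,1]$. Throughout, $T\ge3$ and $L\ge1$.

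### 2.2 Transformers

Let $\mathrm{Norm}(y)=y/\sqrt{1+\|y\|_2^2}$. Up to affine maps on its input and output, this is layer normalization with a positive regularizer.

**Definition 3 (Dense Layer).** A dense layer applies to every token the map
$$f(x)=Ax+\mathrm{Norm}(g(x)),\qquad g(x)=W_2\,\mathrm{ReLU}(W_1x+b_1)+b_2 .$$
The entries of $A,W_1,W_2,b_1,b_2$ are its weights. Each row of $A$ has $\ell_1$ norm at most $1$. The other weights are arbitrary.

The matrix $A$ provides residual connections and linear query, key and value maps. Its normalization fixes the scale against which noise will be measured. It does not limit the attention scores, because each head has a free temperature.

**Definition 4 (Attention Layer).** The coordinates of token $i$ are divided into disjoint groups: a query $q_i$, a key $k_i$ and a value $v_i$ for each head, and some *skip* coordinates. There may be no heads. The layer returns the skip coordinates and, for each head, the vector
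$$\frac{\sum_j e^{s_{ij}}v_j}{\sum_j e^{s_{ij}}},\qquad s_{ij}=\beta\langle q_i,O_{ij}k_j\rangle+B_{ij}.$$
The only weight of a head is its (inverse) temperature $\beta\in[0,\infty)$. The orthogonal matrices $O_{ij}$ and the biases $B_{ij}\in[-T,T]\cup\{-\infty\}$ are fixed, and $B_{ii}$ is finite.

This includes causal and local masks, relative position biases and rotary encodings. An architecture is *plain* if all $O_{ij}=I$ and all $B_{ij}=0$.

**Definition 5 (Transformer Class).** A transformer of depth $L$ consists of $L$ *blocks*, each a dense layer followed by an attention layer, and then a dense layer with one output. Its input is $U\in[-1,1]^{p\times T}$, which may contain positional encodings. Its output is the clip of the final value at token $T$. For a fixed architecture, $w$ is the number of weights, $d\le w$ is the largest input, hidden or output dimension of a layer, and $\mathcal H_0$ is the class of functions obtained by varying the weights.

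After rescaling, a standard post-normalization transformer layer with arbitrary weights is a composition of three such blocks.

### 2.3 PAC learning with ramp loss

Fix a margin $\gamma\in(0,1)$, which we treat as a constant. The ramp loss of $h$ on an example $(U,y)$ with $y\in\{\pm1\}$ is $\min\{1,\max\{0,1-yh(U)/\gamma\}\}$.

The sample complexity $m_{\mathcal H}(\epsilon,\delta)$ is the least $m$ for which some learner has the following guarantee. Given $m$ i.i.d. examples from any distribution, with probability at least $1-\delta$ it returns a function whose expected loss exceeds the infimum over $\mathcal H$ by at most $\epsilon$.

## 3 A lower bound for learning noiseless transformers

The next theorem is our baseline. It adapts the recursive retrieval construction of Yang et al. (2026) to our model and loss, so that we can compare one architecture with and without noise.

**Theorem 6 (Lower Bound Without Noise).** *For all $L\ge5$ and $w\ge CL$ there is a plain architecture $\mathcal A_{w,L}$, of depth at most $L$ and with at most $w$ weights, such that for all $T\ge L^2$ and $\epsilon,\delta\in(0,1/64)$,*
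$$m_{\mathcal H_0}(\epsilon,\delta)\ge c\,\frac{wL\log T}{\epsilon^2}.$$

The proof is in Appendix B.

## 4 Noisy transformers

**Definition 7 (Noisy Transformer Class).** The noisy version of a transformer adds an independent $\mathcal N(0,\sigma^2)$ variable to each coordinate of each token before every layer, and once more before the final clip. For weights $\theta$, let $h_\theta(U)$ be its expected output. We write $\mathcal H_\sigma$ for the class of all $h_\theta$.

Taking the expectation is the derandomization used by Fathollah Pour and Ashtiani (2023). Queries, keys, values and attention outputs are noisy. No further noise is added to the scores or to the hidden ReLU units.

## 5 PAC learning noisy transformers

For $\sigma\in(0,1]$ and $\epsilon\in(0,1/2)$, define
$$\Lambda=\frac{w\log(T/\epsilon)}{\sigma},\qquad \mathsf V(\epsilon)=w\Big(L\log\Lambda+d\log d+\log\frac1\epsilon\Big).$$

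**Theorem 8 (Main Result).** *For every architecture, every $\sigma\in(0,1]$ and all $\epsilon,\delta\in(0,1/2)$,*
$$m_{\mathcal H_\sigma}(\epsilon,\delta)=O\Big(\frac{\mathsf V(\epsilon)+\log(1/\delta)}{\epsilon^2}\Big).$$

**Theorem 9 (Matching Lower Bound).** *Fix the architecture $\mathcal A_{w,L}$ of Theorem 6 and $\epsilon,\delta\in(0,1/64)$. Let $\sigma=\sigma(T)\in(0,1]$ satisfy $\log(1/\sigma)=o(\log T)$. For all sufficiently large $T$,*
$$m_{\mathcal H_\sigma}(\epsilon,\delta)=\Theta\Big(\frac{wL}{\epsilon^2}\log\frac{\log T}{\sigma}\Big),$$
*where the implied constants do not depend on $w,L,\sigma,\epsilon$ or $\delta$.*

The upper half of Theorem 9 follows from Theorem 8. The lower half is proved in Appendix B. In particular, the rate is $wL\log\log T$ whenever $1/\sigma$ is at most polylogarithmic in $T$.

The upper bound extends to generation. Suppose a fixed rule turns a prompt and the bits generated so far into a context $U$. The network is run with fresh noise and emits a bit in $\{\pm1\}$ with mean $h_\theta(U)$. This is repeated $n$ times, and the prediction is the expectation of the last bit.

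**Corollary 10 (Learning From Final Answers).** *This class has sample complexity $O\big((\mathsf V(\epsilon/n)+\log(1/\delta))/\epsilon^2\big)$, even though no intermediate bit is observed.*

The bound is logarithmic in the number of sequential steps and doubly logarithmic in the context length.

## 6 From covering numbers to learning

Let $N_\infty(\epsilon,\mathcal H)$ be the least size of a subset of $\mathcal H$ that approximates every member within $\epsilon$ on all inputs simultaneously.

**Theorem 11 (A Global Cover for Noisy Transformers).** *For every architecture, every $\sigma\in(0,1]$ and every $\epsilon\in(0,1/2)$, we have $\log N_\infty(\epsilon,\mathcal H_\sigma)=O(\mathsf V(\epsilon))$.*

*Proof of Theorem 8 and Corollary 10.* The ramp loss is $1/\gamma$-Lipschitz, so a $(\gamma\epsilon/2)$-cover contains a function with excess loss at most $\epsilon/2$. Minimize the empirical loss over this cover. Hoeffding's inequality and a union bound give Theorem 8.

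If $\|h-h'\|_\infty\le\epsilon/n$, the two generation processes can be coupled so that they differ with probability at most $\epsilon/2$. An $(\epsilon/n)$-cover of $\mathcal H_\sigma$ thus gives an $\epsilon$-cover of the class in Corollary 10, and the same argument applies. ∎

## 7 Multiplicative covers for random hypotheses

We identify a random map with the density $K(x,y)$ of its output $y$ on input $x$.

**Definition 12 (Multiplicative Closeness).** Random maps $K,K'$ are $(\tau,\eta)$-close on a set $X$ if there are measurable functions $0\le H\le K$ and $0\le H'\le K'$ such that, for all $x\in X$,
$$\int H(x,y)\,dy\ge1-\eta,\qquad \int H'(x,y)\,dy\ge1-\eta,\qquad e^{-\tau}H(x,\cdot)\le H'(x,\cdot)\le e^{\tau}H(x,\cdot).$$

Close maps differ essentially by the bias of one coin. The next lemma is a form of the randomized response decomposition from differential privacy (Kairouz et al., 2015).

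**Lemma 13 (From Closeness to a Coin).** *Let $\tau,\eta\in(0,1/2)$, and let $K,K'$ be $(\tau,\eta)$-close on $X$. There are random maps $K_+,K_-$, supported where $H>0$, such that on every input in $X$,*
$$d_{TV}\Big(K,\tfrac{1+\tau}2K_++\tfrac{1-\tau}2K_-\Big)\le\eta,\qquad d_{TV}\Big(K',\tfrac{1-\tau}2K_++\tfrac{1+\tau}2K_-\Big)\le\eta .$$

*Proof.* Normalize $H,H'$ to probability densities $\bar H,\bar H'$. These are within $\eta$ of $K,K'$ in total variation. Their ratio lies in $[e^{-2\tau},e^{2\tau}]$, so $|\bar H-\bar H'|\le\tau(\bar H+\bar H')$. Therefore
$$K_\pm=\frac{\bar H+\bar H'}2\pm\frac{\bar H-\bar H'}{2\tau}$$
are probability densities. The two mixtures equal $\bar H$ and $\bar H'$. ∎

Put $s=\sigma/\sqrt2$. For a dense layer $f_\theta$, let $K_\theta$ be the random map
$$x\mapsto f_\theta(x+sz)+\sigma z',$$
where $z,z'$ are independent standard Gaussian vectors. This uses half of the variance of the input noise. We reserve the other half for the preceding attention layer.

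**Theorem 14 (A Multiplicative Cover for Dense Layers).** *Consider a dense layer with $w_0$ weights, input dimension $p$, and all dimensions at most $d$. Let $\tau,\eta\in(0,1/2)$, $R\ge\sqrt{2\log(8d/\eta)}$ and $\rho=c\tau\sigma^2/(dR)^2$. A dense subset of the weight space can be partitioned into*
$$\exp\Big(O\Big(w_0\Big(d\log(2d)+\log\frac R{\sigma\tau}\Big)\Big)\Big)$$
*cells with the following property. Let $\theta,\theta'$ share a cell, and let $\Psi$ be a diagonal matrix with diagonal entries in $[e^{-\rho},e^\rho]$. Then $K_\theta$ and $\Psi\circ K_{\theta'}$ are $(\tau,\eta)$-close on $[-R,R]^p$, with $H$ supported on $\|y\|_\infty\le5R$.*

The exceptional mass $\eta$ enters only through $\log R$, that is, through $\log\log(1/\eta)$. We can therefore take $\eta\ll1/T$. We cannot afford $\tau\approx1/T$, and the next section shows that we do not need it.

## 8 Bounding the covering number of noisy transformers

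The maps $K_\pm$ are not neural networks, so we need a model that allows arbitrary computation at each token.

**Definition 15 (Attention Protocol).** Each of $T$ tokens has $b$ input bits in $\{\pm1\}$ and an independent random seed. Its *view* consists of these and of the numbers it received in earlier rounds. There are $L$ rounds, which use at most $D\ge1$ channels in total. On each channel, token $i$ receives
$$\frac{\sum_je^{s_{ij}}v_j}{\sum_je^{s_{ij}}}+\mathcal N(0,s^2),$$
with fresh noise. Here $v_j\in[-R,R]$ is any measurable function of the view of $j$. The score $s_{ij}\in[-\infty,\infty)$ is any measurable function of the views of $i$ and $j$, with $s_{ii}$ finite. At the end, token $T$ outputs a sign determined by its view.

**Theorem 16 (Protocols Cannot Detect a Small Bias).** *Let $R\ge s$ and $\epsilon,\tau\in(0,1/2)$. Let $E_\tau$ be the expected output when the input bits are independent with mean $\tau$. Then*
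$$|E_\tau-E_{-\tau}|\le4\epsilon+\tau\Big(Cb+\frac{CDR^2}{s^2}\log^3\frac{TDR}{s\epsilon}\Big)^{3L+2}.$$

The noise is essential here. An exact average can compute majority, and so it detects a bias of order $T^{-1/2}$. A noisy average, however, can be sampled almost exactly from polylogarithmically many tokens drawn according to the attention weights. Each draw is a hard attention operation, which a shallow circuit can perform.

Theorem 11 now follows in outline. Two networks whose layers share cells are, up to a small error, one protocol run on coins of mean $\tau$ and $-\tau$. By Theorem 16, $\tau=\epsilon\Lambda^{-O(L)}$ suffices. Theorem 14 then counts the cells. Appendix C gives the full argument, including the treatment of unbounded temperatures.

## 9 Conclusion and future work

Gaussian noise changes the long-context sample complexity of transformers from at least $wL\log T$ to exactly $wL\log\frac{\log T}{\sigma}$, up to constants.

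Three questions remain. We do not know whether the additive term $wd\log d$ is necessary. Our proof uses noise on the queries and keys, and we do not know whether noise in the residual stream alone suffices. Finally, our learner searches a finite cover, and we make no claim about computational efficiency.

## 10 More on related work

Covers of noisy networks in total variation were introduced by Fathollah Pour and Ashtiani (2022). The coupling in Corollary 10 is the one they later used for recurrent networks. Counting cells of weight space by signs of polynomials goes back to Warren (1968) and Goldberg and Jerrum (1995). We apply it to the geometry of the linear regions of a layer, with no reference to a sample.

The ingredients of Theorem 16 have several sources. Enumerating the possible states of a token to obtain a circuit follows Hao et al. (2022), who treated noiseless unique hard attention. Sampling from a law whose parameter is accessible only through coins is the Bernoulli factory problem (Keane and O'Brien, 1994). The Poisson acceptance rule we use is standard there; see Dughmi et al. (2017). The coin problem for shallow circuits was studied by Cohen et al. (2014), among others. We derive the bound we need from Tal (2017).

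Hahn and Rofin (2024) and Haris et al. (2026) study how transformers respond to changes in their inputs. Our coins instead encode changes in the weights.

Both of our lower bounds use the digit retrieval scheme of Yang et al. (2026). To run it under noise, we add an attention head that acts as an almost exactly linear amplifier.

## Appendix A. Miscellaneous facts

**Fact 17 (Warren, 1968; Goldberg and Jerrum, 1995).** *Any $M$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables take at most $(8e\Delta M)^k$ sign vectors in $\{-1,0,1\}^M$.*

**Fact 18 (Tal, 2017).** *Let $F:\{\pm1\}^n\to\{\pm1\}$ be computed by a circuit of depth $\Delta$ with at most $S\ge2$ unbounded fan-in AND and OR gates over literals. Put $t=(C\log S)^\Delta$. Then the Fourier coefficients of $F$ satisfy $\sum_{|I|=k}|\widehat F(I)|\le2t^k$ for every $k\ge1$.*

For independent bits of mean $\tau$ we have $\mathbb E_\tau F=\sum_I\widehat F(I)\tau^{|I|}$. Hence
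$$|\mathbb E_\tau F-\mathbb E_{-\tau}F|\le8t\tau. \tag{A.1}$$
This follows by summing a geometric series when $t\tau\le1/2$, and it is trivial otherwise.

We say that $\mathcal H$ *shatters a set with margin $\gamma$* if, for every labeling $y$ of the set, some $h\in\mathcal H$ has $y(U)h(U)\ge\gamma$ on the whole set.

**Lemma 19 (From Shattering to Sample Complexity).** *If $\mathcal H$ shatters $V$ points with margin $\gamma$, then $m_{\mathcal H}(\epsilon,\delta)\ge V/(320\epsilon^2)$ for $\epsilon,\delta\in(0,1/64)$.*

*Proof.* For a distribution on these points, the optimal ramp loss is at most the best 0–1 loss of any labeling. The 0–1 loss of the sign of a function is at most its ramp loss. A learner for $\mathcal H$ thus agnostically learns a class of VC dimension $V$. By Theorem 5.2 of Anthony and Bartlett (1999), this requires $V/(320\epsilon^2)$ samples. ∎

We also use the bound $d_{TV}(\mathcal N(a,s^2I),\mathcal N(a',s^2I))\le\|a-a'\|_2/s$ and the Gumbel-max identity. The latter says that, for independent standard Gumbel variables $Y_j$, the maximizer of $s_j+Y_j$ equals $j$ with probability $e^{s_j}/\sum_ke^{s_k}$.

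## Appendix B. Proofs of the lower bounds

### B.1 The architecture and the proof of Theorem 6

**The architecture.** Let $n=\lfloor(L-2)/3\rfloor$ and $P=\lfloor w/28\rfloor$. The input dimension is $P+5$. There are $3n+2$ blocks, in the order
$$(\text{gain},\ \text{average},\ \text{lookup})\times n,\quad\text{gain},\quad\text{average}.$$
Gain and average blocks have two heads with scalar queries, keys and values. Lookup blocks have one head with two-dimensional queries, keys and values. Every dense layer has one hidden unit.

Every attention layer has seven skip coordinates. Five of them carry input coordinates $e_1,\dots,e_5$ through the network. The other two are called the *remainder* and the *answer*. The number of weights is $14P+O(L)\le w$.

**The points.** Let $N=n2^t\le T$, where the integer $t$ will be chosen later. Token $j$ has *type* $u=j\bmod N$. There is one point for each $(r,l,b)\in[P]\times[n]\times[t]$. In this point, the first $P$ coordinates of every token form the $r$-th unit vector, and
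$$(e_1,e_2,e_3,e_4,e_5)=\Big(\frac u{N^2},\,-\frac{u^2}{2N^2},\,\frac u{N^2},\,\mathrm{bit}(u),\,0\Big).$$
If $(l-1)2^t\le u<l2^t$, then $\mathrm{bit}(u)\in\{\pm1\}$ encodes the $b$-th binary digit of $u-(l-1)2^t$. Otherwise $\mathrm{bit}(u)=0$.

**The weights.** Fix a labeling. Let $\xi_{r,m}\in[(m-1)2^t,m2^t)$ be the integer whose last $t$ binary digits encode the labels of the points $(r,m,\cdot)$. Put
$$\vartheta_r=\sum_{m=1}^n\xi_{r,m}(4N)^{-m}\in[0,1).$$
One row of the first matrix $A$ is $(\vartheta_1/P,\dots,\vartheta_P/P,0,\dots,0)$.

Now fix a point $(r,l,b)$ with label $y$. Write $\xi_m=\xi_{r,m}$ and $a_m=\sum_{k\ge m}\xi_k(4N)^{m-k}$. The row above computes $a_1/(4NP)$, and
$$\xi_m\le a_m\le\xi_m+\tfrac14,\qquad a_{m+1}=4N(a_m-\xi_m). \tag{B.1}$$
For every integer $u\ne\xi_m$, it follows that
$$\Big(a_m\xi_m-\frac{\xi_m^2}2\Big)-\Big(a_mu-\frac{u^2}2\Big)=\frac{(a_m-u)^2-(a_m-\xi_m)^2}2\ge\frac14 . \tag{B.2}$$

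Lookup heads use keys $(e_1,e_2)$ and values $(e_3,e_4)$. The $m$-th lookup is meant to return $(\xi_m/N^2,\mathrm{bit}(\xi_m))$. The answer starts at $0$. After each lookup, it is replaced by the mean of itself and the second returned value. Since $\mathrm{bit}(\xi_m)$ equals $y$ for $m=l$ and $0$ otherwise, its intended final value is $y2^{-(n-l+1)}$.

*Proof of Theorem 6.* Take the largest $t$ with $N\le T$. Since $T\ge L^2$, we have $2^t\ge\sqrt T$. We ignore the outputs of the gain and average heads.

Set $\alpha_1=1/(4NP)$ and $\alpha_{m+1}=\alpha_m/(8N^3)$. In round $m$ the remainder stores $\alpha_ma_m$, and the lookup query is $\alpha_m(a_m,1)$. The constant coordinate of the query is supplied by $\mathrm{Norm}(b_2)$. By (B.2), the lookup tends to its intended value as $\beta\to\infty$. The next remainder is
$$\alpha_{m+1}a_{m+1}=\frac1{2N^2}\,(\alpha_ma_m)-\frac{\alpha_m}2\cdot\frac{\xi_m}{N^2},$$
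which an admissible row of $A$ computes.

Give all lookups the same temperature. Since the gap in (B.2) is strict, induction shows that the answer tends to $y2^{-(n-l+1)}$ as $\beta\to\infty$. The last layer applies $\mathrm{Norm}(M(\mathrm{ReLU}(x+1)-1))$ to the answer $x$. For large $M$ and $\beta$, the margin is at least $\gamma$ on all points. We have shattered $Pnt=\Omega(wL\log T)$ points, and Lemma 19 applies. ∎

### B.2 Proof of Theorem 9

In this subsection $T\to\infty$. Hidden constants may depend on $w$ and $L$, except in the final count. All estimates are uniform over points and labelings. An event is *very likely* if it fails with probability $T^{-\omega(1)}$. Put $\Gamma=(\log T)^{1/3}$.

**Lemma 20 (Gaussian Tilting).** *Let $(k_j,v_j)_{j\in S}$ be i.i.d. centered Gaussian vectors whose dimension and covariance are $O(1)$, where $|S|=T^{1-o(1)}$. Put $\Sigma=\mathbb E[vk^\top]$ and $Z_\lambda=\mathbb Ee^{\langle\lambda,k\rangle}\ge1$. Very likely, for all $\|\lambda\|_2\le\Gamma$ simultaneously,*
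$$\frac1{|S|}\sum_{j\in S}e^{\langle\lambda,k_j\rangle}(1,v_j)=Z_\lambda\,(1,\Sigma\lambda)+O(T^{-1/3}).$$

*Proof.* The main term is the expectation of a summand. Replace a summand by zero when $\|(k_j,v_j)\|_2>(\log T)^{0.6}$. Very likely no summand changes. The second moments are $T^{o(1)}$, so by Cauchy–Schwarz the expectation changes by $T^{-\omega(1)}$.

The truncated summands and their gradients in $\lambda$ are bounded by $\exp(O((\log T)^{0.6+1/3}))=T^{o(1)}$. Apply Hoeffding's inequality on a grid of mesh $1/T$, and extend to all $\lambda$ by the gradient bound. ∎

**Rescaling.** We measure activations in units of $\sigma$. The noise then has variance $1$, and inputs may lie in $[-1/\sigma,1/\sigma]$. The matrices $A$ are unchanged, and temperatures remain arbitrary. By taking $W_2=0$, a dense layer can add $1/2$ to a coordinate.

Let $\kappa=\max\{1,1/(\sigma\log T)\}$, and take the largest $t$ with $N\le(\log T/\sigma)^{1/100}$. Then
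$$N\to\infty,\qquad N=T^{o(1)},\qquad \kappa\le1/\sigma,\qquad \kappa\Gamma\ge(\log T/\sigma)^{1/6}\ge N^{16}.$$

We use the points of Section B.1 in the new units, with two changes. We multiply $e_1,e_2$ by $\kappa$. We also draw $e_5$ from $\mathcal N(0,\kappa^2-1)$, independently across tokens, using the same draw for all points. This draw will be fixed at the end.

Very likely, every Gaussian variable is within $(\log T)^{0.6}$ standard deviations of zero. In that case the inputs are admissible and all activations are $N^{O(1)}$.

Call a quantity *negligible* if it is $N^{-\omega(1)}$. A coordinate *holds* $a$ if its value at token $i$ is $a+g_i+\varepsilon_i$, where

- $g_i$ is a linear combination of the noise variables of token $i$, with the same deterministic coefficients for all $i$ and with variance $O(1)$;
- very likely, $\frac1T\sum_i|\varepsilon_i|$ is negligible.

This notion respects bounded linear combinations and the addition of noise. Very likely, the average of such a coordinate over the tokens is $a$ plus a negligible term.

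Token $i$ is *typical* if $|g_i|\le N$ and $|\varepsilon_i|\le1$ for the coordinates of its query. By the inequalities of Hoeffding and Markov, very likely only a negligible fraction of the tokens are atypical. Since all activations are $N^{O(1)}$, these tokens contribute negligibly to every average below.

**Claim 1 (Amplification).** *Suppose the query of a gain head holds $a$, with $|a|\le1$, and let $0\le M\le N^8$. This head and the next average head can be set so that, very likely, the latter returns $Ma$ plus a negligible term at every token.*

Let both the key and the value of the gain head be copies of $e_5$. The pairs $(k_j,v_j)/\kappa$ satisfy the hypotheses of Lemma 20, and $\chi=\mathrm{Cov}(k_j,v_j)\ge\kappa^2$. Set $\beta=M/\chi$.

For a typical token, $\lambda=\beta\kappa q_i$ satisfies $|\lambda|\le3N^9/\kappa\le\Gamma$. Lemma 20 is uniform in $\lambda$, so it applies even though $q_i$ may depend on the keys. The head therefore returns $\beta\chi q_i=Mq_i$, up to a negligible term. The next head, with $\beta=0$, averages these outputs together with fresh noise. This proves the claim.

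**Claim 2 (Lookup).** *If the query of a lookup head holds $(N^4a_m,N^4)$ and $\beta=1/\kappa$, then its outputs hold $\xi_m/N^2$ and $\mathrm{bit}(\xi_m)$.*

For a typical token, $\lambda=q_i/\kappa$ has norm at most $\Gamma$. The noise in the keys is independent of the noise in the values. Apply Lemma 20, with $\Sigma=0$, to the noise of the $T_u$ tokens of each type $u$. These tokens contribute
$$T_u\,e^{\pi_u}Z_\lambda\Big[\big(1,\,u/N^2,\,\mathrm{bit}(u)\big)+O(T^{-1/3})\Big]$$
to the denominator and the two numerators of the attention average. Here
$$\pi_u=\frac{\langle q_i,(u,-u^2/2)\rangle}{N^2}=N^2\Big(a_mu-\frac{u^2}2\Big)+O(N).$$
The numbers $T_u$ differ by at most one. By (B.2), the types other than $\xi_m$ have total relative weight $O(Ne^{-N^2/4+O(N)})$, which is negligible. This proves the claim.

**The rounds.** In every round, the second gain head amplifies the constant $1/2$ by $2N^4$. In round one, the first gain head amplifies $a_1/(4NP)$ by $4PN^5$. Claim 2 therefore applies to the first lookup.

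The remainder carries $N^4a_m$ across the $m$-th lookup layer. By (B.1), the next dense layer can form a query that holds
$$\frac12\Big(N^{-6}\cdot N^4a_m-\frac{\xi_m}{N^2}\Big)=\frac{a_{m+1}}{8N^3}.$$
Amplifying it by $8N^7$ continues the induction. The last two blocks amplify the answer by $N$. Very likely, they return $yN2^{-(n-l+1)}$ plus a negligible term.

**Fixing the inputs.** There are at most $Pnt\,N^{Pn}=T^{o(1)}$ pairs of a point and a labeling. By Markov's inequality and a union bound, there is an admissible draw of $e_5$ for which the last conclusion holds with conditional probability at least $1-1/T$ for every pair. Fix this draw.

In the original units, let the final layer be $x\mapsto x+\mathrm{Norm}(N(\mathrm{ReLU}(x/\sigma+1)-1))$. Since $N2^{-n}\to\infty$, with probability $1-o(1)$ its input satisfies $yx\ge\sigma(1+|z|)$, where $\sigma z$ is the last noise variable. On this event, $y$ times the clipped output is at least $\mathrm{Norm}(N)=1-o(1)$.

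Hence the margin is at least $\gamma$ for large $T$. We have shattered $Pnt\ge c\,wL\log(\log T/\sigma)$ points, and Lemma 19 completes the proof. ∎

## Appendix C. Proof of the upper bound

### C.1 Proof of Theorem 14

Let $Q=[-2R,2R]^p$. Put
$$G(t)=(1,g(t)),\qquad m(t)=\|G(t)\|_\infty\ge1,\qquad \widehat G=G/m .$$
The vector $\mathrm{Norm}(g(t))$ consists of all but the first coordinate of $\widehat G/\|\widehat G\|_2$. Projection onto the Euclidean unit ball is 1-Lipschitz. Hence $\mathrm{Norm}(g(t))$ is a $2d$-Lipschitz function of $\widehat G(t)$ in the $\ell_\infty$ norm.

**Step 1: linear regions.** A *pattern* specifies the active hidden units, together with the index and sign of a coordinate of $G$ of largest absolute value. There are at most $2^d\cdot2(d+1)\le8^d$ patterns.

Each pattern defines a closed polytope in $Q$ by at most $7d$ linear inequalities. Their coefficients are polynomials of degree at most two in $\theta$. These polytopes cover $Q$, and both $G$ and $m$ are affine on each of them.

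We keep only those $\theta$ that satisfy two conditions:

- no hidden preactivation vanishes identically;
- for each set of active units, no two coordinates of the resulting affine map $G$ are identical up to sign.

Perturbing the biases shows that these $\theta$ are dense. For them, distinct polytopes overlap in sets of measure zero.

**Step 2: a common triangulation.** For a pattern and a set $I$ of $p$ of its inequalities, let $D_I(\theta)$ be the determinant of their normal vectors. If $D_I\ne0$, the corresponding hyperplanes meet at a point $v_I$. By Cramer's rule, the product of $D_I$ with the slack of any inequality at $v_I$ is a polynomial of degree $O(d)$ in $\theta$. Partition the weights by the signs of all these products and determinants. There are $2^{O(d)}$ such polynomials.

The signs determine which $v_I$ are vertices and which inequalities are tight at each vertex. They therefore determine the face lattice of every polytope, where we name each vertex by the first $I$ that defines it.

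Triangulate each full-dimensional polytope recursively: join its first vertex to the triangulations of the facets that do not contain it. This is the pulling triangulation (De Loera et al., 2010), and it depends only on the labeled face lattice. Every face has at most $7d$ facets, so there are at most $J=(56d)^d$ simplices in total.

Thus all $\theta$ in one part have the same list of labeled simplices. For each $\theta$, these simplices partition $Q$ up to measure zero.

**Step 3: recording the geometry.** Set
$$\nu=\frac{\eta\rho s^d}{6d^2J(4R)^d}.$$
To record a number *additively*, we locate it in a grid of mesh $\rho$. To record a positive number *logarithmically*, we note whether it is at most $\nu$ and, if it is not, locate its logarithm in a grid of mesh $\rho$.

Refine each part by recording the entries of $A$ additively. For every simplex, with vertices $v_0,\dots,v_p$, also record

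1. the coordinates of $v_k$ and $\widehat G(v_k)$, additively;
2. the first $k$ that maximizes $m(v_k)$, and the ratios $\mu_k=m(v_k)/\max_jm(v_j)$, logarithmically;
3. the volume of the simplex, logarithmically.

On a part from Step 2, all of these are determined by comparing rational functions of degree $O(d^2)$ with thresholds. For volumes we compare their squares. A comparison of $F_1/F_2$ with $a$ is decided by the sign of $(F_1-aF_2)F_2$.

All recorded numbers have absolute value at most $(4R)^d$, and $\log(1/\eta)\le R^2$. So we need at most $(2d)^{O(d)}(R/(\sigma\tau))^{O(1)}$ polynomials. Applying Fact 17 in Step 2, and again within each part, gives the stated number of cells.

**Step 4: matching two layers in one cell.** Let $\theta,\theta'$ share a cell. Primes denote the objects associated with $\theta'$.

Discard the simplices of volume at most $\nu$. From the others, discard the points that have a barycentric coordinate below $\nu/\rho$. This removes at most a fraction $p(p+1)\nu/\rho$ of each simplex. Call the remaining sets $\Omega$ and $\Omega'$. By the choice of $\nu$, each misses a subset of $Q$ of volume at most $\eta s^d/2$.

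Let $\psi:\Omega\to\Omega'$ preserve the label of the simplex and the barycentric coordinates. It is a bijection up to measure zero. Its Jacobian has absolute value in $[e^{-\rho},e^\rho]$, and $\|\psi(t)-t\|_\infty\le\rho$.

Consider $t=\sum_k\alpha_kv_k\in\Omega$. Since $G$ and $m$ are affine on the simplex,
$$\widehat G(t)=\sum_k\omega_k\widehat G(v_k),\qquad\omega_k=\frac{\alpha_k\mu_k}{\sum_j\alpha_j\mu_j}.$$
The records give $|\mu_k-\mu_k'|\le2\rho\mu_k+\nu$. Some $\mu_k$ equals $1$, so $\sum_k\alpha_k\mu_k\ge\nu/\rho$. Therefore
$$\sum_k\alpha_k|\mu_k-\mu'_k|\le3\rho\sum_k\alpha_k\mu_k,$$
and $\|\omega-\omega'\|_1\le6\rho$. It follows that $\|\widehat G(t)-\widehat G'(\psi(t))\|_\infty\le7\rho$. Including the linear part of the layer, we obtain
$$\|f_\theta(t)-f_{\theta'}(\psi(t))\|_\infty\le\rho+2dR\rho+14d\rho\le17dR\rho. \tag{C.1}$$

**Step 5: comparing densities.** For $\|x\|_\infty\le R$ and $\|y\|_\infty\le5R$, define
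$$H(x,y)=\int_\Omega\varphi_s(t-x)\,\varphi_\sigma(y-f_\theta(t))\,dt,$$
$$H'(x,y)=\frac1{\det\Psi}\int_{\Omega'}\varphi_s(t-x)\,\varphi_\sigma(\Psi^{-1}y-f_{\theta'}(t))\,dt .$$
Set both to zero elsewhere. They are bounded above by the densities of $K_\theta$ and $\Psi\circ K_{\theta'}$.

We first bound the missing mass. Except with probability $4de^{-R^2/2}\le\eta/2$, all noise coordinates have absolute value at most $R$. In that case the noisy input lies in $Q$, and the output has $\ell_\infty$ norm at most $e^\rho(3R+1)\le5R$. Since $\varphi_s\le s^{-d}$, the discarded part of $Q$ has probability at most $\eta/2$. So both $H$ and $H'$ have mass at least $1-\eta$.

Now change variables by $\psi$ in $H'$. In the two integrands, each coordinate of the arguments of the Gaussian densities is $O(R)$. By (C.1) and the bounds on $\psi$ and $\Psi$, corresponding coordinates differ by $O(dR\rho)$. There are at most $2d$ coordinates. Including the two Jacobians, the logarithm of the ratio of the integrands is $O(d^2R^2\rho/\sigma^2)$ in absolute value. This is at most $\tau$ if the constant in $\rho$ is small enough. Integration gives $e^{-\tau}H\le H'\le e^\tau H$. ∎

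### C.2 Proof of Theorem 16

**Lemma 21 (Sampling a Gaussian From Coins).** *Let $R\ge s$ and $\eta\in(0,1/2)$. There is a randomized algorithm that reads $k=O\big((R/s)^2\log^3(R/(s\eta))\big)$ signs and has the following property. For every $a\in[-R,R]$, if the signs are independent with mean $a/R$, then its output is within $\eta$ of $\mathcal N(a,s^2)$ in total variation.*

*Proof.* Rescale so that $s=1$. Put $\ell=\lceil\log(14R/\eta)\rceil$ and $r=1/\sqrt{2\ell}$.

A *batch* is $R$ times the mean of $\lceil16R^2\ell^2\rceil$ fresh signs. By Hoeffding's inequality, a batch is within $r/2$ of $a$ except with probability $2e^{-\ell}$. Call the first batch $\hat a$, and condition on a value with $|\hat a-a|\le r/2$.

From each later batch, subtract $\hat a$ and project the result onto $[-r,r]$. This gives i.i.d. variables $X_j$. Their mean $\mu$ satisfies $|\mu|\le r$ and $|\hat a+\mu-a|\le4Re^{-\ell}$.

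In one *trial*, draw $x$ from $\mathcal N(0,1)$ conditioned on $|x|\le1/r$, and draw $M\sim\mathrm{Poisson}(2)$. Using $M$ fresh batches, accept with probability $\prod_{j\le M}(1+xX_j)/2$. Every factor lies in $[0,1]$. Given $x$, the acceptance probability is
$$\mathbb E\Big[\Big(\frac{1+x\mu}2\Big)^M\Big]=e^{x\mu-1}\ge e^{-2}.$$
The first accepted $x$ therefore has the law $\mathcal N(\mu,1)$ conditioned on $[-1/r,1/r]$. This is within $2e^{-(1/r-r)^2/2}\le2e^{1-\ell}$ of $\mathcal N(\mu,1)$. Output $\hat a+x$.

Stop and output $0$ if more than $8\ell$ trials or more than $30\ell$ further batches are needed. The first $8\ell$ trials all fail with probability at most $(1-e^{-2})^{8\ell}\le e^{-\ell}$. They request more than $30\ell$ batches with probability at most $e^{16\ell(e-1)-30\ell}\le e^{-\ell}$.

The total error is at most $(4+2e+4R)e^{-\ell}\le\eta$, and the algorithm reads $O(R^2\ell^3)$ signs. ∎

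*Proof of Theorem 16.* We replace each number received by a token $i$ with the output of Lemma 21, where $\eta=\epsilon/(TD)$.

To generate one of the $k$ signs, draw fresh Gumbel variables $Y_1,\dots,Y_T$ and a uniform $\xi\in[-1,1]$. Let $j$ maximize $s_{ij}+Y_j$, with ties broken by index. Return $+1$ if $\xi\le v_j/R$, and $-1$ otherwise.

Given the views, these signs are independent, and their mean is the attention average divided by $R$. By coupling, the expected output changes by at most $2\epsilon$ on every input.

Now fix the seeds, the Gumbel and uniform variables, and the internal randomness of Lemma 21. All of these are independent of the input bits. The view of a token is then determined by its *record*, which consists of its input bits and the signs it has received. A record has length at most $n=b+kD$.

A new sign of token $i$ equals $+1$ exactly when there are an index $j$ and strings $\alpha,\alpha'$ such that

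1. the value of token $j$ under record $\alpha'$ satisfies $\xi\le v_j/R$;
2. tokens $i$ and $j$ have records $\alpha$ and $\alpha'$;
3. for every $j''\ne j$ and every string $\alpha''$ under which $j''$ would beat $j$, token $j''$ does not have record $\alpha''$.

Condition 1, and the set of pairs $(j'',\alpha'')$ in condition 3, depend only on $(j,\alpha,\alpha')$ and the fixed randomness. Equality with a fixed string is an AND of literals, and inequality is an OR of literals.

So the new sign is computed from the old records by an OR–AND–OR circuit with $O(T4^n)$ gates. The same holds for its negation. The final output is an OR of ANDs over one record.

The whole computation therefore has depth at most $3L+2$ and size $S$, where
$$\log S=O\Big(b+\frac{DR^2}{s^2}\log^3\frac{TDR}{s\epsilon}\Big).$$
Apply (A.1), and average over the fixed randomness. Adding the simulation error $2\epsilon$ for each of the two input distributions proves the theorem. ∎

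### C.3 Proof of Theorem 11

It suffices to construct an $O(w\epsilon)$-cover of size $\exp(O(\mathsf V(\epsilon)))$, because $\mathsf V(\epsilon/(Cw))=O(\mathsf V(\epsilon))$.

**Step 1: bounding the activations.** Split the noise before each dense layer into two independent parts of variance $s^2$. Attention does not increase the largest absolute value of an activation, and a dense layer increases it by at most $1$.

Set $R=CL\sqrt{\log(wT/\epsilon)}$. By a Gaussian union bound, for any weights and any input, all activations between layers lie in $[-R,R]$ with probability at least $1-\epsilon$. This includes the values after each addition of noise.

**Step 2: bounding the temperatures.** Let $\beta^*=(wT/(\sigma\epsilon))^{C}$, with $C$ large. We claim that moving one temperature to the nearest point of $[1/\beta^*,\beta^*]$ changes $h_\theta$ by $O(\epsilon)$ on every input.

Couple the two networks up to the head in question. It is enough to show that, with probability $1-O(\epsilon)$, the outputs of this head differ by at most $\zeta=\epsilon\sigma/(Td)$ in every coordinate. The noise that follows then makes the total variation distance $O(\epsilon)$, and later layers cannot increase it.

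Suppose first that $\beta<1/\beta^*$. On the event of Step 1, every score changes by at most $dR^2/\beta^*$. Each output coordinate changes by at most $R(e^{2dR^2/\beta^*}-1)\le\zeta$.

Suppose next that $\beta>\beta^*$, and put $\iota=\epsilon/T^3$. Condition on everything before the noise that precedes this attention layer. Then $\|q_i\|_2\ge\iota\sigma$ except with probability $\iota$. Given $q_i$, and for $j\ne j'$, the variable
$$\langle q_i,\,O_{ij}k_j-O_{ij'}k_{j'}\rangle$$
is Gaussian with variance $2\sigma^2\|q_i\|_2^2$. Hence, with probability at least $1-2\epsilon$, all these differences have absolute value at least $\iota^2\sigma^2$.

On this event, for every $\beta\ge\beta^*$, the unmasked position with the largest inner product has weight at least $1-Te^{2T-\beta^*\iota^2\sigma^2}$. Together with Step 1, this again bounds the change by $\zeta$. The claim follows.

At a total cost of $O(w\epsilon)$, we may thus assume that all temperatures lie in $[1/\beta^*,\beta^*]$.

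By dominated convergence, $h_\theta(U)$ is jointly continuous in $(\theta,U)$, and the input domain is compact. At a further cost of $\epsilon$, we may therefore assume that every dense layer lies in the dense subset of Theorem 14.

**Step 3: the cells.** Put
$$\eta=\frac{\epsilon}{T(L+1)},\qquad\tau=\epsilon\Lambda^{-C_1L},$$
where $C_1$ is a large universal constant. Our choice of $R$ satisfies the hypothesis of Theorem 14.

Partition the weights of each dense layer by that theorem. Partition the logarithm of each temperature into intervals of length $\rho$. Both $R$ and $\log\beta^*$ are $\Lambda^{O(1)}$. The logarithm of the number of product cells is therefore
$$O\Big(w\Big(d\log(2d)+\log\Lambda+\log\frac1\tau\Big)\Big)=O(\mathsf V(\epsilon)).$$
It remains to show that $\|h_\theta-h_{\theta'}\|_\infty=O(\epsilon)$ when $\theta,\theta'$ share a product cell.

**Step 4: reduction to coins.** In the network $\theta'$, multiply each noisy query by $\beta'/\beta$ and use the temperature $\beta$ of $\theta$. This does not change the function. The two networks now have identical attention layers. Their $l$-th dense maps are $K_{\theta_l}$ and $\Psi_l\circ K_{\theta'_l}$, with $\Psi_l$ as in Theorem 14.

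Let $K^l_\pm$ be the maps that Lemma 13 gives for this pair. Let them output $0$ on inputs of $\ell_\infty$ norm greater than $R$. Their outputs always have $\ell_\infty$ norm at most $5R$.

Fix $U$, and define a protocol in which token $i$ has input bits $c_{i,1},\dots,c_{i,L+1}$.

- The token starts with its column of $U$ plus noise of variance $s^2$.
- At dense layer $l$, it applies $K^l_{c_{i,l}}$ using its private seed.
- Each output coordinate of each attention head is one channel, with noise of variance $s^2$. The token adds the same amount of noise to its skip coordinates.
- At the end, token $T$ outputs a random sign whose mean is the clip of its final value.

Suppose the input bits are independent with mean $\tau$. By Lemma 13, each of the $T(L+1)$ dense operations can be coupled with the corresponding operation of network $\theta$. The coupling fails with probability at most $\eta$ whenever the common input has norm at most $R$. By Step 1,
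$$|E_\tau-h_\theta(U)|\le2\big(\epsilon+T(L+1)\eta\big)=4\epsilon .$$
In the same way, $|E_{-\tau}-h_{\theta'}(U)|\le4\epsilon$.

Finally, apply Theorem 16 with $b=L+1$, $D=dL$ and value bound $5R$. It gives
$$|E_\tau-E_{-\tau}|\le4\epsilon+\tau\Lambda^{O(L)}\le5\epsilon$$
when $C_1$ is large enough. Thus $|h_\theta(U)-h_{\theta'}(U)|\le13\epsilon$ for every $U$. One representative from each nonempty cell forms the required cover. ∎
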